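# Can a random basis restore the richness bias of Adam?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotating the data can make Adam lose its bias toward nonlinear decision boundaries. A recent remedy runs Adam in the eigenbasis of the expected gradient outer product (EGOP). That method is provably equivariant, and its richness has been observed in experiments. We analyze the natural control: a single uniformly random basis of parameter space, drawn without looking at the data. One might expect this to reduce Adam to gradient descent. Instead, the coordinate-wise normalization gives each neuron a Gaussian offset that never averages out. For wide two-layer ReLU networks and smooth data with a dominant linear feature, we prove that the long-run classifier is, to first order in the nonlinear signal, an explicit tangent-kernel classifier. This holds from every initialization, with or without momentum. We also determine the classifier for stronger nonlinear signals when Adam's stability constant is large. In both regimes, on the Gaussian mixture of earlier work, Adam in a random basis has strictly smaller test error than gradient descent at every rotation of the data.

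## 1 Introduction

Adam rescales each parameter separately, so the classifier it finds depends on the coordinates in which it is run. Vasudeva et al. [2] exhibit a planar Gaussian mixture on which this dependence helps. A two-layer ReLU network trained by gradient descent (GD) has a linear decision boundary, whereas SignGD, the memoryless form of Adam, bends the boundary toward the Bayes rule. DePavia, Charisopoulos and Willett [1] show that a small rotation of the data can undo this "richness bias". As a remedy, they run Adam in the EGOP eigenbasis of the loss. They prove equivariance, and they find experimentally that nonlinear boundaries return when the stability constant $\epsilon$ is large.

This remedy changes two things at once. It adapts the basis to the loss. It also replaces coordinates that belong to single neurons by coordinates that mix neurons, which no rotation of the data does. To separate the two effects, we ask:

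> *What does Adam learn if the EGOP eigenbasis is replaced by a random basis of parameter space?*

A natural guess is that it learns what GD learns. For a uniformly random orthogonal matrix $V$, the expectation of $V\operatorname{sign}(V^\top g)$ is a multiple of $g$. Random rotations are also known to erode Adam's advantage in training speed [4, 5].

The guess is wrong because the basis is drawn only once. A fraction $1-2/\pi$ of the squared length of $V\operatorname{sign}(V^\top g)$ is orthogonal to $g$ and looks like Gaussian noise. When the gradient changes little, nearly the same noise is added at every step. It therefore grows as fast as the signal, and the neurons never align. They continue to sample the loss in all directions, and so they pick up features that GD discards.

**Organization.** Section 2 summarizes the results and Section 3 discusses related work. Section 4 identifies the learned classifier for general data. Section 5 derives test errors on the Gaussian mixture. Appendix A specifies Adam, and Appendix B contains the proofs.

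### 1.1 Notation and background

On $\mathbb R^d$, with $d\ge2$ fixed, we write $x\cdot x'$ and $|x|$. A vector in $\mathbb R^p$, $p=md$, is viewed as $m$ rows in $\mathbb R^d$. On $\mathbb R^p$ we normalize:
$$\langle u,v\rangle=\tfrac1p\textstyle\sum_iu_iv_i,\qquad \|u\|=\langle u,u\rangle^{1/2},\qquad \|u\|_1=\tfrac1p\sum_i|u_i|.$$
The variable $Z$ is standard Gaussian, with density $\phi$ and distribution function $\Phi$. Scalar functions act entrywise. *With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, all else being fixed.

Adam has step size $\eta>0$, momenta $0\le\beta_1\le\beta_2<1$ and stability constant $\epsilon\ge0$. SignGD is the case $\beta_1=\beta_2=0$. Adam's response to a constant gradient $z$ is
$$\psi(z)=z/\sqrt{z^2+\epsilon}.$$

## 2 Overview of main results

As in [1, 2], we train the hidden layer of a two-layer network on the linear correlation loss:
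$$f(W;x)=\sum_{k=1}^ma_k\operatorname{ReLU}(w_k\cdot x),\qquad \mathcal L(W)=\mathbb E[-yf(W;x)].$$
The labels are $y\in\{\pm1\}$, and the $a_k$ are fixed independent random signs. *Random-basis Adam* draws a Haar-distributed $V\in O(p)$, independent of $a$, and runs Adam on $\mathcal L\circ V$.

This method is equivariant in law. A rotation of the data acts on the parameters by some $Q\in O(p)$ [1]. Replacing $V$ by $QV$ leaves the reparameterized loss unchanged, and $QV$ is again Haar-distributed. What remains is to find the classifier.

**Theorem 1 (Informal; see Theorem 4).** *Suppose the nonlinear part of the loss is smaller than its linear part by a factor $\delta$. From every initialization, a wide network trained by random-basis Adam eventually stays, after normalization, within $\tilde O(\delta^{5/4})$ of an explicit kernel classifier. The nonlinear part of this classifier is a linear and injective function of the nonlinear part of the loss.*

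On the same data, GD ends with just two neuron directions. SignGD in generic data coordinates ends with a linear network that ignores the nonlinear signal.

**Theorem 2 (Informal; see Theorem 5 and Corollary 6).** *Suppose GD contracts to a linear boundary. For large $\epsilon$, random-basis Adam bends that boundary whenever the two classes have different second moments on it.*

**Theorem 3 (Informal; see Theorem 7).** *On the Gaussian mixture of [1, 2], in either regime and at every rotation, random-basis Adam has smaller test error than every linear classifier through the origin.*

These are statements about $t\to\infty$ at a fixed large width. They cannot be obtained by following finitely many steps of an infinite-width limit.

## 3 Related works

**Richness and margins.** The closest results are those of [1, 2]. Richness is proved in [2] for an axis-aligned planar mixture: for SignGD in a window of signal-to-noise ratios, and for Adam with momenta near one when there is no noise. The EGOP method comes from [3], and its richness is shown only empirically in [1]. We know of no published proof of richness for an equivariant form of Adam. For exponentially tailed losses, sign descent and Adam have been related to stationary points of the $\ell_\infty$ margin [7, 8]. Those conditions do not identify the decision boundary.

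**Rotations in parameter space.** Maes et al. [4] and Xie et al. [5] measure how random rotations slow Adam down. Singh [6] studies rotations internal to a factored model and their effect on low-rank bias. We determine the function learned in a random basis.

**Kernels and random matrices.** Tangent kernels [9] usually describe networks whose weights barely move from a large initialization [10]. Here the initialization is forgotten, and the optimizer itself creates the weight distribution that defines the kernel. The splitting of a nonlinearity into a linear term and uncorrelated noise goes back to Bussgang [11], and it underlies one-bit compression after a random rotation [12]. Our proofs use the conditioning technique for Haar matrices from message passing [13], an uncertainty principle in the spirit of [14], and Maurer's contraction inequality [15].

## 4 Decision boundaries in a random basis

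### 4.1 Problem setup

Put $u_k=a_kw_k$. This is an orthogonal change of variables, after which $V$ is still Haar-distributed and independent of $a$. Since $2\operatorname{ReLU}(s)=s+|s|$,
$$-\mathcal L=\sum_k\big(b\cdot u_k+a_kh(u_k)\big),\qquad b=\tfrac12\mathbb E[yx],\qquad h(u)=\tfrac12\mathbb E\big[y\,|u\cdot x|\big].$$
Thus $b$ is the linear signal and $h$ is the nonlinear signal.

**Assumption 1.** $\mathbb E|x|<\infty$, $b\ne0$, and $h$ is $C^2$ away from the origin.

Nondegenerate Gaussian mixtures have this smoothness. We have $\nabla h(u)=\frac12\mathbb E[yx\operatorname{sign}(u\cdot x)]$, and we set $\nabla h(0)=0$. The negative gradient $G(u)$ of the loss has rows
$$G(u)_k=b+a_k\nabla h(u_k).$$
It is bounded and invariant under positive scaling of $u$. The weights grow linearly in time, so we study
$$\bar f_t(x)=\frac{2}{\eta mt}f(W_t;x).$$

### 4.2 A dominant linear feature yields a kernel classifier

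For $\nu>0$, define $\alpha,\tau>0$ and a function $\chi$ by
$$\psi(\nu Z)=\alpha\nu Z+\tau\chi(Z),\qquad \mathbb E[Z\chi(Z)]=0,\qquad \mathbb E[\chi(Z)^2]=1. \tag{1}$$
In this subsection take $\nu=|b|/\sqrt d$ and $U\sim\mathcal N(\alpha b,\tau^2I_d)$. For $\epsilon=0$, this means
$$U\sim\mathcal N\Big(\sqrt{2d/\pi}\;b/|b|,\ (1-2/\pi)I_d\Big).$$
Define
$$K(x,x')=(x\cdot x')\,\mathbb P\big[\operatorname{sign}(U\cdot x)=\operatorname{sign}(U\cdot x')\big],\qquad F(x)=\mathbb E_{(x',y')}[y'K(x,x')].$$
Up to a constant factor, $K$ is the tangent kernel of a network with neurons distributed as $\pm U$. Equivalently,
$$F(x)=b\cdot x+\mathbb E\big[\operatorname{sign}(U\cdot x)\;x\cdot\nabla h(U)\big]. \tag{2}$$

**Theorem 4.** *Let Assumption 1 hold, let $0<\delta\le\frac12$, and suppose that*
$$|\nabla h(u)|+\|\nabla^2h(u)\|_{\rm op}\le\delta|b|\qquad\text{for all }|u|=1.$$
*Then w.h.p., simultaneously for all initializations, random-basis Adam satisfies*
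$$\limsup_{t\to\infty}\ \sup_{|x|=1}\big|\bar f_t(x)-\alpha F(x)\big|\le C\delta^{5/4}\log^C(e/\delta).$$
*The constant $C$ depends only on $d$, $\beta_2$ and $\epsilon/|b|^2$. The bound still holds if, at every step, every row of the gradient is perturbed arbitrarily by at most $\delta^2|b|$.*

Three consequences are worth recording.

First, the nonlinear term in (2) is linear in $h$, so it dominates the error as $h$ is scaled down. It also loses no information. The odd part of $F$ is $b\cdot x$, and
$$\tfrac12\mathbb E\big[y\,(F(x)-b\cdot x)\big]=\mathbb E|\nabla h(U)|^2.$$
Apply this identity to the difference of two distributions with the same $F$. Since $U$ has full support, they have the same $h$. So $F$ determines the entire loss function.

Second, the original coordinates behave very differently. If every coordinate of $b$ exceeds $\delta|b|$ in absolute value, every row of $G$ has the sign pattern of $b$. SignGD with $\epsilon=0$ then converges to the linear classifier with normal $\operatorname{sign}(b)$. This is the mechanism found in [1].

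Third, the last sentence of the theorem gives stability. It covers training on a large finite sample, by the uniform law of large numbers for half-spaces. For bounded data, it also covers corruption of a small fraction of the training points.

### 4.3 A large stability constant bends linear boundaries

We now allow a nonlinear signal comparable to $b$. We assume only that GD collapses.

**Assumption 2.** There are nonzero $u_+,u_-\in\mathbb R^d$ and $\kappa<1$ such that $u_\pm=b\pm\nabla h(u_\pm)$ and
$$|\nabla h(u)-\nabla h(u_\pm)|\le\kappa|u-u_\pm|\qquad\text{for all }u.$$

Under GD, $u_{k,t}/(\eta t)$ is asymptotically the average of the past rows $G(u_s)_k$. The upper limit $R$ of its distance from $u_{a_k}$ therefore satisfies $R\le\kappa R$, so $R=0$. If $u_+$ and $u_-$ point in the same direction, GD learns a linear boundary.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and put $\nu^2=(|u_+|^2+|u_-|^2)/(2d)$. With $X\sim\mathcal N(0,I_d)$, define*
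$$U_\pm=\Big(1-\frac{3\nu^2}{2\epsilon}\Big)u_\pm+\sqrt{\frac32}\,\frac{\nu^3}{\epsilon}\,\big(I\mp\nabla^2h(u_\pm)\big)^{-1}X,$$
$$F_\epsilon(x)=\mathbb E\operatorname{ReLU}(U_+\cdot x)-\mathbb E\operatorname{ReLU}(-U_-\cdot x).$$
*For each sufficiently large $\epsilon$, w.h.p. and simultaneously for all initializations,*
$$\limsup_{t\to\infty}\ \sup_{|x|=1}\big|\sqrt\epsilon\,\bar f_t(x)-F_\epsilon(x)\big|\le o(1/\epsilon).$$
*The right side is a deterministic function of $\epsilon$, as $\epsilon\to\infty$.*

Each of GD's two directions is thus replaced by a Gaussian cloud. The curvature of $h$ enters the two clouds with opposite signs.

**Corollary 6.** *Suppose also that $u_\pm=n_\pm v$ with $n_\pm>0$ and $|v|=1$, and that $\nabla^2h(v)\ne0$. For large $\epsilon$, w.h.p. the classifier is nonlinear at all late times.*

*Proof.* Let $x$ be a unit eigenvector of $\nabla^2h(v)$ with eigenvalue $\lambda\ne0$. Homogeneity gives $\nabla^2h(v)v=0$, so $x\perp v$. Hence
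$$F_\epsilon(x)=F_\epsilon(-x)=\phi(0)\sqrt{\tfrac32}\,\frac{\nu^3}{\epsilon}\Big(\frac1{1-\lambda/n_+}-\frac1{1+\lambda/n_-}\Big).$$
Assumption 2 gives $|\lambda|/n_\pm\le\kappa$. So $x$ and $-x$ both receive the label $\operatorname{sign}\lambda$. ∎

For balanced classes with regular densities $p_\pm$,
$$\nabla^2h(v)=\tfrac12\int_{v^\perp}xx^\top(p_+-p_-). \tag{3}$$
The boundary therefore moves in favor of the class that dominates on it, in the sense of second moments.

## 5 Generalization on the Gaussian mixture

We take the mixture of [1, 2], scaled to unit noise, with signal-to-noise ratio $S$ and slope parameter $\omega$. The labels are uniform. The positive class is an equal mixture of $\mathcal N((\mu_1,\pm S),I_2)$, and the negative class is $\mathcal N((-\mu_3,0),I_2)$, where
$$\mu_1=\tfrac S2(\omega-1/\omega),\qquad \mu_3=\tfrac S2(\omega+1/\omega).$$
Write $\operatorname{err}(f)=\mathbb P[yf(x)\le0]$. Let $\operatorname{err}_{\rm lin}$ be the smallest error of a linear classifier through the origin.

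**Theorem 7.** *Let $\omega\ge4$, and rotate the mixture by any angle. GD converges to a classifier with error $\operatorname{err}_{\rm lin}$. Random-basis Adam satisfies the following w.h.p., simultaneously for all initializations.*

1. *Fix $\omega$ and any $S>0$. There is $c>0$ such that, for each large $\epsilon$,*
$$\limsup_t\operatorname{err}(\bar f_t)\le\operatorname{err}_{\rm lin}-c/\epsilon.$$
2. *Fix any $\epsilon\ge0$ and any class separation $S\omega$. There is $c>0$ such that, for each large $\omega$,*
$$\limsup_t\operatorname{err}(\bar f_t)\le\operatorname{err}_{\rm lin}-c/\omega^4.$$

Part 1 includes the distribution used in the experiments of [1], where $\omega=2(1+\sqrt2)$ and $S=1.15$. Part 2 includes plain SignGD. In particular, the random basis beats every linear boundary that Adam can produce on rotated data.

## 6 Conclusions and future work

Equivariance in law and a nonlinear boundary can both be obtained without adapting the basis to the data. Mixing the neurons at random is enough, because Adam's normalization then keeps them spread out.

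The improvements we prove are strict but small, and we do not claim that they match the experiments with the EGOP basis. Our theorems concern the correlation loss in fixed input dimension. They leave open the case of a strong nonlinear signal combined with small $\epsilon$.

## A Review of the optimization method

Let $z_t=V^\top G(u_t)$. Let $\hat m_t$ be the average of $z_0,\dots,z_t$ with weights proportional to $\beta_1^{t-s}$. Let $\hat v_t$ be the average of their entrywise squares, with weights $\lambda_{t,s}$ proportional to $\beta_2^{t-s}$. Bias-corrected Adam in the basis $V$ is
$$u_{t+1}=u_t+\eta V\Psi_t,\qquad \Psi_t=\hat m_t/\sqrt{\hat v_t+\epsilon},$$
with $0/0=0$.

**Lemma 8.** *Fix $z^*\in\mathbb R^p$ and set, entrywise,*
$$w_t=\Big(\sum_s\lambda_{t,s}(z_s-z^*)^2\Big)^{1/2}\le\sum_s\beta_2^{(t-s)/2}|z_s-z^*|.$$
*Then $|\Psi_t|\le(1-\beta_2)^{-1/2}$ and, with $C=C(\beta_2)$,*
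$$|\Psi_t-\psi(z^*)|\le C\min(1,w_t/|z^*|). \tag{4}$$
*If $\epsilon>0$, then also*
$$\sqrt\epsilon\,|\Psi_t-\psi(z^*)|\le|\hat m_t-z^*|+|z^*|\min(1,w_t/\sqrt\epsilon). \tag{5}$$

*Proof.* The weights defining $\hat m_t$ are at most $\lambda_{t,s}/(1-\beta_2)$. Jensen's inequality gives $\hat m_t^2\le\hat v_t/(1-\beta_2)$ and $|\hat m_t-z^*|\le Cw_t$. The triangle inequality gives $|\sqrt{\hat v_t}-|z^*||\le w_t$. Now (4) follows from
$$\Psi_t-\psi(z^*)=\frac{\hat m_t-z^*+\Psi_t\big(\sqrt{z^{*2}+\epsilon}-\sqrt{\hat v_t+\epsilon}\big)}{\sqrt{z^{*2}+\epsilon}}.$$
For (5), write $\sqrt\epsilon\,\Psi_t=\hat m_t(1+\hat v_t/\epsilon)^{-1/2}$. The function $r\mapsto(1+r^2)^{-1/2}$ is 1-Lipschitz with values in $(0,1]$. ∎

## B Proofs

### B.1 Conditioning a Haar matrix

A family of vectors *converges empirically* if its empirical law converges weakly and with second moments, in probability. Averages of almost everywhere continuous functions of quadratic growth then converge.

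**Lemma 9.** *Let $(g,a)$ be independent of $V$, with $\|g\|\to\nu>0$. Put $z=V^\top g$ and $\xi=V\chi(z/\nu)$, so that $V\psi(z)=\alpha g+\tau\xi$ by (1).*

1. *The rows $(a_k,\xi_k)$ converge empirically to a uniform sign and an independent $\mathcal N(0,I_d)$ vector.*
2. *Let $r_1,\dots,r_j$ be functions of $\xi$ and of randomness that, together with $(g,a)$, is independent of $V$. Suppose the Gram matrix of $g,\xi,r_1,\dots,r_j$ has a deterministic limit. Then the coordinates of $(z,V^\top r_1,\dots,V^\top r_j)$ converge empirically to $(\nu Z,Y_1,\dots,Y_j)$, where*
$$Y_l=\nu^{-1}\lim\langle r_l,g\rangle\,Z+\lim\langle r_l,\xi\rangle\,\chi(Z)+Z_l.$$
*Here $(Z_l)$ is centered Gaussian and independent of $Z$, and $\mathbb E[Y_lY_{l'}]=\lim\langle r_l,r_{l'}\rangle$.*

*Proof.* A uniformly random orthonormal frame of fixed size, in a subspace of bounded codimension, can be coupled within $o(1)$ in $\|\cdot\|$ to independent standard Gaussian vectors. To see this, project the Gaussian vectors and apply Gram–Schmidt.

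Given $g$, the vector $z$ is uniform on a sphere. Hence $\chi(z/\nu)$ has norm $1+o(1)$ and inner product $o(1)$ with $z$. Given $z$ as well, $V$ restricts to a uniformly random isometry $z^\perp\to g^\perp$. This proves part 1.

Now condition also on $\xi$ and on the auxiliary randomness. The matrix $V^\top$ sends $g$ to $z$ and $\xi$ to $\chi(z/\nu)$. Between the orthogonal complements it is a uniformly random isometry. Decompose each $r_l$ accordingly and apply the law of large numbers. ∎

### B.2 Uniform linearization

In B.2 and B.3 we divide the loss by $|b|$ and $\epsilon$ by $|b|^2$. This leaves the iterates unchanged and makes $|b|=1$. We may assume that $\delta$ is small, since $\bar f_t$ and $\alpha F$ are eventually bounded by a constant on the unit sphere. The notation $\tilde O$ hides admissible constants and powers of $\log(1/\delta)$.

Apply Lemma 9 to the vector $g$ whose rows all equal $b$, and put $u^\circ=V\psi(z)$. The rows of $u^\circ$ converge empirically to $U$. Crucially, $u^\circ$ does not depend on $a$.

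Let $B=2+(1-\beta_2)^{-1/2}$. For a fixed $q\in[\delta^2,\delta^{1/2}]$, define
$$\mathcal C_q=\{\Delta:\|\Delta\|_\infty\le B,\ \|\Delta\|_1\le q\},\qquad N_q(w)=\max_{\Delta\in\mathcal C_q}\langle w,\Delta\rangle.$$
The norm $N_q$ is monotone in the absolute values of the entries. By linear programming duality,
$$N_q(w)=\min_{\lambda\ge0}\big\{q\lambda+B\|(|w|-\lambda)_+\|_1\big\}. \tag{6}$$
If $w$ converges empirically to $\mathcal N(0,s^2)$ with $s>0$, the choice $\lambda=s\sqrt{2\log(1/q)}$ gives w.h.p.
$$N_q(w)=\tilde O(sq). \tag{7}$$

**Lemma 10.** *There is $\rho$ with $\sqrt q\le\rho=\tilde O(\sqrt q)$ such that w.h.p., for all $v\in V\mathcal C_q$,*
$$\tfrac1m\textstyle\sum_k(|v_k|-\rho)_+=\tilde O(q^{3/2}).$$

*Proof.* It suffices to bound the entrywise quantity $\|(|V\Delta|-\lambda)_+\|_1$ with $\lambda=\rho/d$. This is convex in $\Delta$. We may therefore take $\Delta/B\in\{0,\pm1\}^p$, with at most $\lceil qp\rceil$ nonzero entries. Moreover,
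$$\|(|V\Delta|-\lambda)_+\|_1=\max_{s\in\{0,\pm1\}^p}\big(\langle s,V\Delta\rangle-\lambda\|s\|_1\big).$$
Let $L=\log(1/q)$. There are at most $e^{Cp(r+q)L}$ pairs $(s,\Delta)$ with $\|s\|_1=r$. For each pair, concentration on the sphere gives
$$\mathbb P\big[\langle s,V\Delta\rangle>t\|s\|\|\Delta\|\big]\le e^{-pt^2/2}.$$
By a union bound, w.h.p. all pairs satisfy
$$\langle s,V\Delta\rangle\le C'r\sqrt{qL}+C'q\sqrt{rL}.$$
Take $\lambda=2C'\sqrt{qL}$ and maximize over $r$. ∎

**Lemma 11.** *Let $\Gamma_k:\mathbb R^{2d}\to\mathbb R$ be uniformly bounded functions determined by $u^\circ$. Suppose $\Gamma_k$ is $\ell(u^\circ_k)$-Lipschitz, where $\ell$ is bounded and almost everywhere continuous, with $\bar\ell^{\,2}=\mathbb E[\ell(U)^2]>0$. Then w.h.p.*
$$\sup_{v,v'\in V\mathcal C_q}\Big|\tfrac1m\textstyle\sum_ka_k\Gamma_k(v_k,v'_k)\Big|=\tilde O(\bar\ell q).$$

*Proof.* Treating $\pm\Gamma_k$ separately removes the absolute value. Condition on $V$, so that the only randomness is in the signs $a_k$. By the bounded differences inequality, the supremum is within $o(1)$ of its mean.

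Maurer's inequality [15] states that, for $\ell_k$-Lipschitz functions $\Gamma_k$ on Euclidean space and a bounded set $T$ of tuples,
$$\mathbb E\sup_{t\in T}\sum_ka_k\Gamma_k(t_k)\le\sqrt2\,\mathbb E\sup_{t\in T}\sum_k\ell_k\,s_k\cdot t_k,$$
where the vectors $s_k$ consist of independent random signs. Our conditional mean is thus at most $2\sqrt2\,d\,\mathbb E_sN_q(V^\top r)$, where $r$ has rows $\ell(u^\circ_k)s_k\in\mathbb R^d$.

The vector $r$ is asymptotically orthogonal to $g$ and $\xi$. By Lemma 9, $V^\top r$ converges empirically to $\mathcal N(0,\bar\ell^{\,2})$, so (7) applies. Since $N_q(V^\top r)$ is bounded, its conditional mean obeys the same estimate w.h.p. ∎

**Lemma 12.** *Fix a unit vector $x$. W.h.p., for all $v\in V\mathcal C_q$,*
$$N_q\big(V^\top(G(u^\circ+v)-G(u^\circ))\big)=\tilde O(\delta q^{3/2}), \tag{8}$$
$$\tfrac1m\textstyle\sum_ka_k\Big[|(u^\circ_k+v_k)\cdot x|-|u^\circ_k\cdot x|-\operatorname{sign}(u^\circ_k\cdot x)\,v_k\cdot x\Big]=\tilde O(q^{5/4}). \tag{9}$$

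*Proof.* Let $\Pi$ be the projection onto the ball of radius $2\rho$ in $\mathbb R^d$. By Lemma 10, the average of $|v_k-\Pi v_k|$ is $\tilde O(q^{3/2})$. The fraction of rows changed by $\Pi$ is $\tilde O(q^{3/2})/\rho$.

For (8) we must bound, over $v,v'\in V\mathcal C_q$,
$$\tfrac1m\textstyle\sum_ka_k\big(\nabla h(u^\circ_k+v_k)-\nabla h(u^\circ_k)\big)\cdot v'_k.$$
Replacing $v'_k$ by $\Pi v'_k$, and then $v_k$ by $\Pi v_k$, costs $\tilde O(\delta q^{3/2})$. The rows with $|u^\circ_k|\le4\rho$ form a fraction $O(\rho^2)$, because $d\ge2$. Discarding them costs $O(\delta\rho^3)$.

Each remaining summand is $(8\delta\rho/|u^\circ_k|)$-Lipschitz in $(v_k,v'_k)$, since $\|\nabla^2h(u)\|_{\rm op}\le\delta/|u|$. Also,
$$\mathbb E\big[|U|^{-2};\,|U|>4\rho\big]=O(\log(1/\rho)).$$
Lemma 11 with $\bar\ell=\tilde O(\delta\rho)$ proves (8).

The bracket in (9) is 2-Lipschitz in $v_k$, so applying $\Pi$ costs $\tilde O(q^{3/2})$. Afterwards the bracket vanishes identically unless $|u^\circ_k\cdot x|\le2\rho$. This event has limiting frequency $O(\rho)$. Apply Lemma 11 with $\bar\ell=O(\sqrt\rho)$. ∎

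### B.3 Proof of Theorem 4

We show that Adam's steps eventually stay close to the single vector $\psi(z^*)$, where $z^*=V^\top G(u^\circ)$. We use finitely many high-probability events, none of which involves the trajectory.

**The reference gradient.** Write $z^*=z+\zeta$, where $V\zeta$ has rows $a_k\nabla h(u^\circ_k)$. Because of the signs, $V\zeta$ is asymptotically orthogonal to $g$ and $\xi$. By Lemma 9, $(z,\zeta)$ converges empirically to $(\nu Z,Y)$, where $Y$ is an independent centered Gaussian of variance at most $\delta^2$. Inequality (4), applied to a constant sequence, gives w.h.p.
$$\|\psi(z^*)-\psi(z)\|_1\le C\|\min(1,|\zeta|/|z|)\|_1=\tilde O(\delta). \tag{10}$$

Fix $s\in(0,1)$. Separate the coordinates with $|z_i^*|\le s$ and use the Gaussian limit of $z^*$. W.h.p., whenever $0\le w\le\lambda+w'+w''$ entrywise with a scalar $\lambda\ge0$,
$$\|\min(1,w/|z^*|)\|_1\le C\Big(s+\lambda\log\frac es+\frac{\|w'\|_1}{s}+\frac{\|w''\|}{\sqrt s}\Big). \tag{11}$$
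The last term comes from Cauchy–Schwarz.

**Trapping the trajectory.** Put
$$D=\limsup_t\|\Psi_t-\psi(z^*)\|_1,\qquad \bar\theta_t=\frac{V^\top u_t}{\eta t},\qquad \Delta_t=\bar\theta_t-\psi(z).$$
Up to a term that vanishes as $t\to\infty$, $\bar\theta_t$ is the average of $\Psi_0,\dots,\Psi_{t-1}$. Hence $\Delta_t\in\mathcal C_q$ eventually, provided $q$ exceeds $D$ plus the bound in (10).

At all times $\|z_t-z^*\|\le3\delta$, even with the permitted gradient perturbations. So $\|w_t\|\le3\delta$. Inequalities (4) and (11) with $s=\delta^{2/3}$ give
$$D=O(\delta^{2/3}).$$

Suppose now that $\Delta_t\in\mathcal C_q$ eventually, for some $q\ge\delta$. By scale invariance, $G(u_t)=G(u^\circ+V\Delta_t)$, so (8) applies. The weights in Lemma 8 decay geometrically. Thus $w_t$ is eventually bounded by the sum of two vectors:

- one of $N_q$-norm $\tilde O(\delta q^{3/2})$;
- one of Euclidean norm $O(\delta^2)$, coming from the perturbations.

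By (6), we may use (11) with
$$\lambda=\tilde O(\delta q^{1/2}),\qquad \|w'\|_1=\tilde O(\delta q^{3/2}),\qquad \|w''\|=O(\delta^2).$$
Choosing $s=\delta^{1/2}q^{3/4}$ yields
$$D=\tilde O(\delta^{1/2}q^{3/4}).$$
Apply this first with $q$ of order $\delta^{2/3}$, which gives $D=\tilde O(\delta)$. Apply it again with $q=\tilde O(\delta)$. For all large $t$, we obtain
$$\Delta_t\in\mathcal C_{\tilde O(\delta)},\qquad \bar\theta_t-\psi(z^*)\in\mathcal C_{\tilde O(\delta^{5/4})}. \tag{12}$$

**Evaluating the network.** Fix a unit vector $x$. With $\bar u=u^\circ+V\Delta_t$,
$$\bar f_t(x)=\tfrac1m\textstyle\sum_k\big(\bar u_k\cdot x+a_k|\bar u_k\cdot x|\big).$$
At $\bar u=u^\circ$ this expression tends to $\alpha\,b\cdot x$. Let $r$ have rows $(1+a_k\operatorname{sign}(u^\circ_k\cdot x))x$. By (9) and (12),
$$\bar f_t(x)=\alpha\,b\cdot x+d\,\langle V^\top r,\bar\theta_t-\psi(z)\rangle+\tilde O(\delta^{5/4}). \tag{13}$$

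The law of large numbers and (2) give
$$\langle r,\xi\rangle\to0,\qquad d\langle r,g\rangle\to b\cdot x,\qquad d\langle r,G(u^\circ)\rangle\to F(x).$$
So $(z,z^*,V^\top r)$ has a jointly Gaussian empirical limit, by Lemma 9. By (7) and (12), replacing $\bar\theta_t$ by $\psi(z^*)$ in (13) costs $\tilde O(\delta^{5/4})$.

For centered jointly Gaussian $Y',Y''$ with $\operatorname{Var}Y''=s^2$, linear regression gives
$$\mathbb E[Y'\psi(Y'')]=\operatorname{Cov}(Y',Y'')\cdot\mathbb E[Z\psi(sZ)]/s.$$
The last factor is smooth in $s>0$ and equals $\alpha$ at $s=\nu$. The limiting variance of $z^*$ is $\nu^2+O(\delta^2)$. Therefore
$$d\,\langle V^\top r,\psi(z^*)-\psi(z)\rangle\to(\alpha+O(\delta^2))F(x)-\alpha\,b\cdot x.$$
Substituting in (13) proves the bound at $x$.

Finally, $\bar f_t$ and $\alpha F$ are eventually $O(1)$-Lipschitz. A $\delta^2$-net of the sphere, whose size does not depend on $m$, makes the bound uniform in $x$. ∎

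### B.4 Proof of Theorem 5

Let $\tilde\psi=\sqrt\epsilon\,\psi$, and define $\alpha,\tau,\chi$ by (1) with $\tilde\psi$ in place of $\psi$. In every $L^j$ norm,
$$\tilde\psi(\nu Z)=\nu Z-\frac{\nu^3Z^3}{2\epsilon}+O(\epsilon^{-2}).$$
Since $\mathbb E(Z^3-3Z)^2=6$, it follows that
$$\alpha=1-\frac{3\nu^2}{2\epsilon}+O(\epsilon^{-2}),\qquad \tau=\sqrt{\tfrac32}\,\frac{\nu^3}{\epsilon}+O(\epsilon^{-2}).$$
Each moment of $\chi(Z)$ stays bounded as $\epsilon\to\infty$.

Apply Lemma 9 to $\tilde\psi$ and the vector $g$ with rows $u_{a_k}$. This vector satisfies $G(g)=g$. Assumption 2 gives $\|\nabla^2h(u_\pm)\|_{\rm op}\le\kappa$, so the block-diagonal matrix $M$ with blocks $(I-a_k\nabla^2h(u_{a_k}))^{-1}$ exists. Define
$$\tilde u=\alpha g+\tau M\xi,\qquad \zeta=V^\top(M-I)\xi,\qquad z^*=z+\tau\zeta.$$

**An approximate fixed point.** Expand $\nabla h$ to first order at $u_\pm$, using scale invariance to remove the factor $\alpha$. At displacement $v$, the remainder is $o(|v|)$ and at most $2|v|$. By dominated convergence, w.h.p.
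$$\|V^\top G(\tilde u)-z^*\|=o(1/\epsilon). \tag{14}$$

By Lemma 9, the empirical limit of $(z,\zeta)$ has moments bounded uniformly in $\epsilon$. We have $|\tilde\psi'(s)-1|\le\min(1,2s^2/\epsilon)$ and $V(\tilde\psi(z)+\tau\zeta)=\tilde u$. Hence w.h.p.
$$\|V\tilde\psi(z^*)-\tilde u\|=O(\epsilon^{-2}),\qquad \big\|z^*\mathbf 1\{|z^*|>\epsilon^{1/4}\}\big\|=O(\epsilon^{-2}). \tag{15}$$

**Contraction toward $\tilde u$.** Fix $\kappa'\in(\kappa,1)$. Choose balls around $u_\pm$ on which $\|\nabla^2h\|_{\rm op}\le\kappa'$. For sufficiently small $r_0$ and $|u'-u_\pm|\le r_0$, we have
$$|\nabla h(u)-\nabla h(u')|\le\kappa'|u-u'|\qquad\text{for all }u.$$
For $u$ inside the ball this is immediate. For $u$ outside it, the left side is at most
$$\kappa(|u-u_\pm|+r_0)\le\kappa'(|u-u_\pm|-r_0).$$
The rows with $|\tilde u_k-u_{a_k}|>r_0$ have limiting frequency at most $e^{-c\epsilon^2}$, and $\nabla h$ is bounded. So w.h.p., for all $u\in\mathbb R^p$,
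$$\|G(u)-G(\tilde u)\|\le\kappa'\|u-\tilde u\|+O(\epsilon^{-2}). \tag{16}$$

**Conclusion.** Let $R=\limsup_t\|\sqrt\epsilon\,u_t/(\eta t)-\tilde u\|$. It is finite by Lemma 8. By (14) and (16),
$$\limsup_t\|z_t-z^*\|\le\kappa'R+o(1/\epsilon).$$
By averaging, the same bound holds for $\|\hat m_t-z^*\|$ and for $\|w_t\|$. Apply (5) and (15), and average the steps over time. This gives
$$R\le(1+\epsilon^{-1/4})\kappa'R+o(1/\epsilon).$$
Hence $R=o(1/\epsilon)$.

On the unit sphere, the normalized network is $2\sqrt d$-Lipschitz in its weights. At $\tilde u$, it converges uniformly to $F_\epsilon+O(\epsilon^{-2})$, by Lemma 9 and a finite net. ∎

### B.5 Proof of Theorem 7

By equivariance we may take the mixture unrotated. Then $b=(S\omega/4)e_1$ and $\mu_1^2+S^2=\mu_3^2$. The class densities satisfy
$$p_+(x)=p_-(x)\,e^{S\omega x_1}\cosh(Sx_2). \tag{17}$$
Write $u/|u|=(c,s)$ and $\Lambda(r)=\mathbb E|Z+r|$, so that $\Lambda'=2\Phi-1$. Then
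$$h(u)=\tfrac{|u|}8\big[\Lambda(\mu_1c+Ss)+\Lambda(\mu_1c-Ss)-2\Lambda(\mu_3c)\big]. \tag{18}$$

**The best linear classifier.** The classifier with unit normal $(c,s)$ has error
$$\tfrac14\Phi(-\mu_1c-Ss)+\tfrac14\Phi(-\mu_1c+Ss)+\tfrac12\Phi(-\mu_3c).$$
For $c\ge0$, the sum of the first two terms is nondecreasing in $|Ss|$ and at most $\frac14$. So the error lies between its value at $e_1$ and $\frac12$. For $c<0$, it is therefore at least $\frac12$. Thus $\operatorname{sign}(x_1)$ is optimal.

The wedge classifier $\operatorname{sign}(x_1+t|x_2|)$, with $t\ge0$, has error
$$\operatorname{err}_{\rm lin}-\tfrac12\int_{-t|x_2|<x_1<0}(p_+-p_-). \tag{19}$$

**Verification of Assumption 2.** By symmetry, $\nabla h(e_1)=h(e_1)e_1$. Also $|h(e_1)|\le(\mu_3-\mu_1)/4=|b|/\omega^2$. So we may take $u_\pm=n_\pm e_1$, with $n_\pm=|b|\pm h(e_1)\ge\frac{15}{16}|b|$.

Let $T=|s|$ if $c\ge0$, and $T=1$ otherwise. Then $|u-u_\pm|\ge n_\pm T$.

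Write $h=h_1+h_2$, where $h_1$ is (18) with $\mu_3$ replaced by $\mu_1$. Put $P=\mu_1c$ and $Q=Ss$. Then
$$\begin{aligned}4\nabla h_1={}&\mu_1\big[\Phi(P+Q)+\Phi(P-Q)-2\Phi(P)\big]e_1+S\big[\Phi(P+Q)-\Phi(P-Q)\big]e_2\\&+\big[\phi(P+Q)+\phi(P-Q)-2\phi(P)\big](c,s).\end{aligned}$$
This vanishes at $e_1$. To bound its norm we may assume $P,Q\ge0$. The first two brackets are at most $J=\Phi(P+Q)-\Phi(P-Q)$ in absolute value, and the third is at most $Q/2$. There are two cases.

- If $Q\ge P$, then $|s|\ge\mu_1/\mu_3$, so $J\le1\le|s|\mu_3/\mu_1$.
- If $Q<P$, concavity of $\Phi-\frac12$ on $[0,\infty)$ gives $J\le Q/(P+Q)\le|s|$, because $\mu_1\ge S$.

In both cases,
$$4|\nabla h_1|\le\big(\mu_3^2/\mu_1+S/2\big)|s|.$$

Next,
$$4\nabla h_2=-\int_{\mu_1}^{\mu_3}\big[\Lambda'(rc)e_1+2rc\,\phi(rc)\,s\,(s,-c)\big]dr.$$
We have $|\Lambda'(rc)-\Lambda'(r)|\le2T$, using concavity when $c\ge0$. We also have $2|rc|\phi(rc)\le\frac12$. Combining these bounds, for $\omega\ge4$,
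$$\frac{|\nabla h(u)-\nabla h(e_1)|}{|b|}\le\Big(\frac{(\omega^2+1)^2}{2\omega^2(\omega^2-1)}+\frac1{2\omega}+\frac5{2\omega^2}\Big)T\le0.89\,T.$$
The case $u=0$ follows from the bound on $h(e_1)$. So Assumption 2 holds with $\kappa=0.95$. In particular, GD converges to $\operatorname{sign}(x_1)$.

**Part 1.** By (3) and (17), $\nabla^2h(e_1)=\operatorname{diag}(0,H)$ with $H>0$. Put $k_\pm=(1\mp H/n_\pm)^{-1}$, so that $k_+>1>k_->0$. Let $\tau=\sqrt{3/2}\,\nu^3/\epsilon$.

On the unit circle,
$$F_\epsilon(x)=n_+\operatorname{ReLU}(x_1)-n_-\operatorname{ReLU}(-x_1)+O(\tau).$$
At points with $x_1=\tau r$, uniformly for bounded $r$,
$$F_\epsilon(x)/\tau\to\mathbb E\operatorname{ReLU}(n_+r+k_+Z)-\mathbb E\operatorname{ReLU}(-n_-r+k_-Z).$$
This limit increases strictly from $-\infty$ to $\infty$ and is positive at $r=0$. It therefore has a unique zero $-r_*<0$.

By Theorem 5, the late-time classifier agrees with the wedge of slope $t=\tau r_*$ outside sectors of angle $o(\tau)$. These sectors have probability $o(\tau)$. By (19), the gain over $\operatorname{err}_{\rm lin}$ is
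$$\frac{\tau r_*}2\int|x_2|\,(p_+-p_-)(0,x_2)\,dx_2+o(\tau).$$
The integral is positive by (17).

**Part 2.** Fix $A=S\omega/2$ and put $\varrho=S/\omega=2A/\omega^2$. Then $\mu_1=A-\varrho/2$, $\mu_3=A+\varrho/2$ and $S^2=2A\varrho$. Since $|b|=A/2$ is fixed, so are the law of $U$ and the constant in Theorem 4.

Taylor expansion of (18), in $C^2$ on the unit circle, gives
$$h(u)/|b|=\varrho\,|u|\Big[s^2\phi(Ac)-\frac{c\,\Lambda'(Ac)}{2A}\Big]+O(\varrho^2).$$
So Theorem 4 applies with $\delta=O(\varrho)$. Differentiating,
$$\partial_2h(u)/|b|=\varrho\,s\,\phi(Ac)\big(1+2c^2+A^2c^2s^2\big)+O(\varrho^2).$$
By (2), $F(\pm e_2)/|b|=k\varrho+O(\varrho^2)$, where
$$k=\mathbb E\big[|s|\,\phi(Ac)(1+2c^2+A^2c^2s^2)\big],\qquad (c,s)=U/|U|.$$
Since $r^2\phi(r)\le2\phi(0)/e$, we have
$$0<k\le(3+2/e)\phi(0)<4\phi(0).$$

The second term of (2) is $O(\varrho)$, and it is $O(\varrho)$-Lipschitz. By Theorem 4, the late-time classifier therefore agrees with the wedge of slope $k\varrho$ outside sectors of angle $o(\varrho)$ around the wedge's boundary.

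In the region $|x_1|\le C\varrho|x_2|$, equation (17) gives
$$p_+-p_-=A\phi(A)\phi(x_2)\,(2x_1+\varrho x_2^2)+O\big(\varrho^2e^{-x_2^2/4}\big).$$
The exceptional sectors thus change the error by $o(\varrho^2)$. Insert the expansion in (19) and use $\mathbb E|Z|^3=4\phi(0)$. For all large $t$,
$$\operatorname{err}(\bar f_t)=\operatorname{err}_{\rm lin}-\tfrac12A\phi(A)\,k\,\big(4\phi(0)-k\big)\varrho^2+o(\varrho^2).$$
The subtracted term is positive, and $\varrho^2=4A^2/\omega^4$. ∎
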